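# A logarithmic threshold on the diffusion coefficient in compressive spectral collocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive spectral collocation approximates the solution of a diffusion equation on $(0,1)^d$ by a sparse sum of sine modes, enforcing the equation at random nodes of a uniform grid with $n^d$ points. Brugiapaglia proved a restricted isometry property for this method when a scale-invariant measure $\Gamma(\eta)$ of the gradient of the diffusion coefficient is below $\pi/2$, and conjectured that the condition can be improved. We determine how far. As $n\to\infty$ with $\ln d=o(\ln n)$, the largest bound on $\Gamma(\eta)$ that keeps the full collocation matrix invertible is $(2+o(1))\,d\ln n$. Below this threshold the restricted isometry theorem persists, with weaker constants. For every $\varepsilon>0$ and large $n$, some smooth coefficient with $\Gamma(\eta)\le(2+\varepsilon)d\ln n$ gives a null vector with at most $(C_\varepsilon\ln n)^d$ nonzero entries, so that no choice of grid nodes yields the restricted isometry property of that order. In one dimension, for large $n$ and even $s\le\ln n$, the threshold for an $s$-sparse null vector has exact order $s\,n^{1/s}$.

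## 1 Introduction

Compressive Sensing (CS) recovers sparse vectors from few linear measurements. When the solution of a partial differential equation has a sparse expansion, CS makes it possible to discard most of the equations of a discretization. This requires the full discretization to distinguish sparse solutions in the first place.

In this paper, we study this requirement for the compressive spectral collocation method of Brugiapaglia [4]. The method applies to
$$-\nabla\cdot(\eta\nabla u)=F\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega,$$
where $\eta\in C^1(\overline\Omega)$ and $\eta_{\min}:=\min\eta>0$. It uses $n$ sine modes and $n$ equispaced nodes in each variable, and it subsamples the rows of the resulting square matrix $B$. The main theorem of [4] gives the Restricted Isometry Property (RIP) when
$$\Gamma(\eta):=\frac{\|\eta\|_\infty}{\eta_{\min}^2}\sum_{k=1}^d\|\partial_k\eta\|_\infty<\frac\pi2. \tag{1}$$
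It is conjectured in [4, Section 4.1] that (1) is suboptimal. Since the differential problem is well posed for every $\eta$, one might hope to remove the condition. We show that this is impossible, and we find the constant that replaces $\pi/2$ on fine grids.

### 1.1 Main contributions

Let $\Gamma_s(n,d)$ be the infimum of $\Gamma(\eta)$ over the coefficients for which $B$ annihilates a nonzero vector with at most $s$ nonzero entries. Let $\Gamma_*(n,d)$ be the infimum over those for which $B$ is singular. The following results hold for all sufficiently large $n$.

1. In Theorem 2, we prove that, uniformly in $d$,
$$\Gamma_*(n,d)=2d\ln n+O\big(d\ln(d\ln n)\big).$$
The upper bound comes from smooth coefficients that are uniformly as close to $1$ as desired, with null vectors having at most $(C\ln^2n)^d$ nonzero entries. If $2$ is replaced by $2+\varepsilon$, then $(C_\varepsilon\ln n)^d$ entries suffice.

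2. The lower bound follows from Theorem 1, which bounds $\|B^{-1}\|$ independently of $n$ under an explicit resolution condition and extends the RIP theorem of [4] accordingly.

3. In Theorem 3, we prove that $\Gamma_s(n,1)$ and $\Gamma_{s+1}(n,1)$ both have exact order $s\,n^{1/s}$ for even $s$ with $2\le s\le\ln n$.

4. The coefficients above may oscillate at the scale of the grid. In Theorem 4, we show that, for every fixed $k$, sparse null vectors also occur with $\|\ln\eta\|_{C^k}=O_{k,d}(\ln n)$.

For example, in one dimension the grid size from which collocation is uniquely solvable for all coefficients with $|(\ln\eta)'|\le\gamma$ is $e^{\gamma/2+O(\ln\gamma)}$ as $\gamma\to\infty$. Central differences for $u''+(\ln\eta)'u'$ only need $n+1>\gamma/2$.

We also locate the best constant that is independent of $n$, within a factor $\sqrt3$ (Proposition 2). All the negative results concern collocation points taken from the uniform grid, as in [4].

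### 1.2 Literature review

The closest earlier result is [4, Theorem 4], whose proof treats the first-order term as a small perturbation. Compressive Fourier collocation [5, 13] is a later variant on the torus, with points drawn from the continuous uniform measure. Its analysis also imposes smallness conditions on the variation of the coefficient. Gross and Iwen [10] treat more general periodic coefficients with a sparse Galerkin method, which leads to a different matrix. Sparse recovery under a lower spectral bound is studied in [1, 6]. We know of no earlier necessary condition on the coefficient for the scheme of [4].

For a fixed equation, solvability of collocation on sufficiently fine grids is classically obtained by compact perturbation arguments [2]. Our concern is the sharp dependence of the grid size on the coefficient.

Several ingredients are borrowed. The exponential barrier in Section 3 is standard [8, Theorem 3.7], and an inward drift is known to be extremal for the continuous problem on a ball [11]. Aliasing of the highest modes is a known source of instability for the Fourier method applied to hyperbolic equations [9]. We also use the Efron–Stein inequality [3, Theorem 3.1] and Turán's lemma in Nazarov's form [12].

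### 1.3 Outline of the paper

Section 2 recalls the method and reduces the construction of singular matrices to an inequality at the nodes. Section 3 proves stability below the threshold. Section 4 constructs sparse null vectors and proves the sharp bounds. Section 5 lists the questions that remain open.

## 2 Elements of compressive spectral collocation

We write $[n]=\{1,\dots,n\}$, $M=n+1$, $h=1/M$, $N=n^d$ and $\ell=\ln n$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Subscripts such as $d$ indicate dependence on a parameter. The Euclidean norm is $|\cdot|$, and matrices carry the spectral norm.

### 2.1 The collocation matrices and the restricted isometry property

Set $t_q=q/M$ for $q\in\mathbb Z^d$. Let $V_n$ be the span of
$$\psi_j(z)=\frac{(2/M)^{d/2}}{\pi^2|j|^2}\prod_{k=1}^d\sin(\pi j_kz_k),\qquad j\in[n]^d.$$
The full collocation matrix is $B_{qj}=-[\nabla\cdot(\eta\nabla\psi_j)](t_q)$, with $q,j\in[n]^d$. For $u=\sum_j\mathbf x_j\psi_j$, the product rule and the orthogonality of the discrete sine transform give
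$$(B\mathbf x)_q=-\eta(t_q)\,(\Delta u+\nabla\ln\eta\cdot\nabla u)(t_q),\qquad |\mathbf x|^2=\sum_{q\in[n]^d}|\Delta u(t_q)|^2. \tag{2}$$
We set
$$G_k=\|\partial_k\ln\eta\|_\infty,\qquad G_{\min}=\min_kG_k,\qquad G=1+\sum_kG_k,$$
and note that $\sum_kG_k\le\Gamma(\eta)$.

The compressive matrix $A$ consists of $m$ rows of $B$, drawn independently and uniformly, and multiplied by $\sqrt{N/m}$. A matrix $A$ has the RIP of order $s$ and constant $\delta<1$ if $(1-\delta)|\mathbf x|^2\le|A\mathbf x|^2\le(1+\delta)|\mathbf x|^2$ for all $s$-sparse $\mathbf x$.

The following statement is [4, Theorem 1], combined with the upper spectral bound and the coherence bound from the proof of [4, Theorem 4]. Neither bound uses (1).

**Proposition 1.** *Let $R=(\|\eta\|_\infty+\pi^{-1}\sum_k\|\partial_k\eta\|_\infty)^2$, and suppose that $0<r\le\lambda_{\min}(B^TB)$. Let $1-r/R<\delta<1$ and $\widetilde C=C\,2^d(\delta-1+r/R)^{-2}$. If $\widetilde C\ln N\le s\le N$ and $m\ge\widetilde Cs\ln^3(s)\ln N$, then $A/\sqrt R$ has the RIP of order $s$ and constant $\delta$ with probability at least $1-N^{-\ln^3s}$.*

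Conversely, suppose that $B$ has a nonzero $s$-sparse null vector. Then no matrix formed from rescaled rows of $B$ has the RIP of order $s$. Moreover, two distinct $\lceil s/2\rceil$-sparse solutions have the same forcing term at every node, so no decoder can distinguish them.

### 2.2 From nodal inequalities to coefficients

**Lemma 1.** *Let $v\neq0$ be a combination of at most $s$ of the univariate functions $\sin(\pi jz)$, $j\in[n]$.*

*(i) If $|v''|\le\gamma|v'|$ at $t_1,\dots,t_n$, then $\Gamma_{s^d}(n,d)\le d\gamma$ for every $d$.*

*(ii) If $|v''-\pi^2(d-1)v|\le\gamma|v'|$ at these nodes, then $\Gamma_s(n,d)\le\gamma$.*

*Both bounds are obtained from $C^\infty$ coefficients that converge uniformly to $1$. In particular, $\Gamma_{s^d}(n,d)\le d\,\Gamma_s(n,1)$.*

*Proof.* Fix $\rho\in C_c^\infty(-\frac12,\frac12)$ with $\rho'(0)=\|\rho'\|_\infty=1$. For $|b_q|\le\gamma$ and $0<\varepsilon\le h$, let
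$$\varphi_\varepsilon(z)=\varepsilon\sum_{q=1}^nb_q\,\rho\Big(\frac{z-t_q}\varepsilon\Big). \tag{3}$$
Then $\varphi_\varepsilon'(t_q)=b_q$ and $\|\varphi_\varepsilon'\|_\infty\le\gamma$, and $\varphi_\varepsilon\to0$ uniformly as $\varepsilon\to0$.

For (i), choose $b_q$ with $v''(t_q)+b_qv'(t_q)=0$. Take $\eta=\exp\sum_k\varphi_\varepsilon(z_k)$ and $u=\prod_kv(z_k)$. For (ii), choose $b_q$ with $v''(t_q)+b_qv'(t_q)=\pi^2(d-1)v(t_q)$. Take $\eta=\exp\varphi_\varepsilon(z_1)$ and $u=v(z_1)\prod_{k\ge2}\sin(\pi z_k)$. In both cases (2) gives a null vector, and we let $\varepsilon\to0$.

Finally, a null vector in one dimension satisfies the hypothesis of (i) with $\gamma=\Gamma(\eta)$. ∎

This already determines the best grid-independent version of (1) up to a constant.

**Proposition 2.** *Let $\gamma_d=\min_{j\in\mathbb N}(j^2+d-1)/j=2\sqrt d+O(1)$. Then*
$$\pi\gamma_d\le\inf_n\Gamma_*(n,d)\le\sqrt3\,\pi\gamma_d.$$

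*Proof.* Since $j_k/|j|^2\le1/\gamma_d$, the discrete Parseval identity gives $\sum_{q\in[n]^d}|\partial_ku(t_q)|^2\le|\mathbf x|^2/(\pi\gamma_d)^2$. By (2),
$$|B\mathbf x|\ge\eta_{\min}\big(1-\Gamma(\eta)/(\pi\gamma_d)\big)|\mathbf x|.$$
For the upper bound, take a minimizing $j$, and let $M=3j$ and $v=\sin(\pi jz)$. Lemma 1(ii) applies with $\gamma=\sqrt3\pi\gamma_d$, because $|\sin(\pi q/3)|\le\sqrt3|\cos(\pi q/3)|$ for all integers $q$. ∎

## 3 Stability below the threshold

**Theorem 1.** *There is a universal constant $C_0$ with the following property. If $n\ge3$ and*
$$n\ge C_0\,d^5G^3e^{G_{\min}/2}\ln^5n, \tag{4}$$
*then $B$ is invertible and*
$$\|B^{-1}\|\le C_d\,G^{d+2}e^{G_{\min}/2}/\eta_{\min}.$$
*Consequently, Proposition 1 applies with $r=\eta_{\min}^2C_d^{-2}G^{-2d-4}e^{-G_{\min}}$.*

The spectral Laplacian does not obey the usual discrete maximum principle. We therefore average the nodal equations with a positive kernel and apply the continuous maximum principle to the average. The error is measured in a uniformly local $\ell^2$ norm, which keeps (4) polynomial in $d$.

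### 3.1 A uniformly local norm

A *grid function* is a function on $\mathbb Z^d$ with period $2M$ in each variable. Let $\|\cdot\|_{h,p}$ be the $L^p$ norm for the uniform probability measure on one period. Let $\mathcal T$ be the span of $e^{i\pi j\cdot z}$ with $\|j\|_\infty\le n$. We identify $g\in\mathcal T$ with the grid function $q\mapsto g(t_q)$.

Put $L=d^3$, and let $w(q)=\prod_kc_Le^{-2|q_k|/L}$ be a probability distribution on $\mathbb Z^d$. Thus $c_L=\tanh(1/L)\ge1/(2L)$. Define
$$\langle g\rangle(q)=\sum_{q'}w(q')g(q+q'),\qquad \|g\|_*=\max_q\,\langle|g|^2\rangle(q)^{1/2},\qquad \omega(g)=\max_l\|\delta_lg\|_*,$$
where $\delta_lg(q)=g(q+e_l)-g(q)$. The norm $\|\cdot\|_*$ is translation invariant, and $\|g\|_{h,2}\le\|g\|_*\le\|g\|_{h,\infty}$.

A symbol $a\in C^1[-\pi,\pi]$ acts on $\mathcal T$ in the $k$th variable by multiplying $e^{i\pi j\cdot z}$ by $a(\pi j_k/M)$. We need three bounds for this operator.

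**(M1)** *In every translation invariant norm, its norm is at most $C\ell\|a\|_{C^1}$.* Indeed, summation by parts bounds its convolution kernel by $C\|a\|_{C^1}/(1+|r|)$ for $|r|\le M$.

**(M2)** *If $a(-\pi)=a(\pi)$ and $a=\sum_ra_re^{ir\theta}$, its norm is also at most $\|a\|_{\rm W}:=\sum_r|a_r|\le C\|a\|_{C^1}$.* In this case the operator is a sum of shifts with coefficients $a_r$.

**(M3)** *For a symbol as in (M2), its norm with respect to $\|\cdot\|_*$ is at most $\|a\|_\infty+CL^{-1/2}\|a'\|_{L^2}$.*

To prove (M3), bound the shifts with $|r|>L$ by the triangle inequality. The remaining convolution has norm at most $\|a\|_\infty+\sum_{|r|>L}|a_r|$ on $\ell^2(\mathbb Z^d)$. Conjugating it by a translate of $w^{1/2}$ changes the entries of its $r$th diagonal by at most $2|a_r||r|/L$. The total is at most
$$\|a\|_\infty+2\sum_r|a_r|\min(1,|r|/L),$$
and the Cauchy–Schwarz inequality gives (M3).

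**Lemma 2.** *Let $\kappa(t)=t^{-1/2}+M\ell e^{-M^2t}$. For $g\in\mathcal T$ and $t>0$,*
$$\|\partial_ke^{t\Delta}g\|_*\le C\kappa(t)\|g\|_*.$$
*The same estimate holds in every norm $\|\cdot\|_{h,p}$, with a constant $C_d$.*

*Proof.* The operator $e^{t\partial_l^2}$ has symbol $a_\tau(\theta)=e^{-\tau\theta^2}$, where $\tau=M^2t$. The $2\pi$-periodization $\tilde a_\tau$ of this Gaussian has the positive Fourier coefficients $(4\pi\tau)^{-1/2}e^{-r^2/(4\tau)}$. For $\tau\ge1$, the even function $\tilde a_\tau-a_\tau$ has $C^2[-\pi,\pi]$ norm at most $Ce^{-\tau}$. Hence $\|a_\tau\|_{\rm W}\le1+Ce^{-\tau}$ for $\tau\ge1$. By (M2), $\|a_\tau\|_{\rm W}\le C$ for all $\tau$.

For $\tau\le d$ we use (M3) and $\|a_\tau'\|_{L^2}\le C\tau^{1/4}$. For $\tau\ge d$ we use the bound $1+Ce^{-\tau}$. In both cases $e^{t\partial_l^2}$ has norm at most $1+C/d$ with respect to $\|\cdot\|_*$. The product over $l\ne k$ is therefore bounded by $C$ in that norm, and by $C^d$ in the other norms.

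It remains to bound the operator with symbol $iM\theta a_\tau$. For $\tau\le1$, (M1) gives the bound $CM\ell$. For $\tau\ge1$, write
$$2\tau\theta a_\tau=-\tilde a_\tau'+(\tilde a_\tau-a_\tau)'.$$
Since $\|\tilde a_\tau'\|_{\rm W}\le C\sqrt\tau$, (M1) and (M2) give the bound $CM(\tau^{-1/2}+\ell e^{-\tau})=C\kappa(t)$. ∎

**Lemma 3.** *Let $u\in\mathcal T$, $\mu\ge1$ and $X=\mu\|u\|_*+\|\Delta u\|_*$. Then*
$$\|\partial_ku\|_*\le C(\mu^{-1/2}+h\ell)X,\qquad\omega(u)\le Ch\ell X,\qquad\omega(\partial_ku)\le Ch\ell^4X.$$

*Proof.* The first estimate follows from Lemma 2 and the identity
$$u=\int_0^\infty e^{-\mu t}e^{t\Delta}(\mu u-\Delta u)\,dt.$$
The operator $\delta_l$ is $h\partial_l$ composed with the symbol $(e^{i\theta}-1)/(i\theta)$. By (M1), $\|\delta_lg\|_*\le Ch\ell\|\partial_lg\|_*$, which gives the second estimate.

Since $\kappa(t)\le2\ell t^{-1/2}$, the norm of $\delta_l\partial_ke^{t\Delta}$ is at most
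$$C\min\{\kappa(t),\,h\ell\,\kappa(t/2)^2\}\le C\ell^3\min\{t^{-1/2},h/t\}.$$
Its integral against $e^{-t}$ is at most $Ch\ell^4$, which gives the third estimate. ∎

We now define the averaging operator. Let $J(t)=\sum_{|j|\le n}(1-|j|/M)e^{i\pi jt}$ be the Fejér kernel. For $z\in\mathbb R^d$, the numbers
$$\pi_z(q)=\prod_k\frac{J(z_k-q_k/M)}{2M},\qquad q\in\mathbb Z^d\cap\big(Mz+[-M,M)^d\big),$$
form a probability distribution. Set
$$\mathcal Kg(z)=\sum_q\pi_z(q)\langle g\rangle(q).$$
The operator $\mathcal K$ is positive. On $\mathcal T$ it is a Fourier multiplier that is even in each frequency, because two frequencies in $[-n,n]$ are congruent modulo $2M$ only if they are equal. Hence $\mathcal K$ commutes with derivatives on $\mathcal T$ and maps $V_n$ into itself.

**Lemma 4.** *For every real grid function $g$ and every $z\in\mathbb R^d$,*
$$\mathcal K|g|(z)\le|\mathcal Kg(z)|+Cd^5\ell\,\omega(g),\qquad\|g\|_*\le\|\mathcal Kg\|_\infty+Cd^5\ell\,\omega(g).$$

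*Proof.* Let $Y$ have law $w$. The Efron–Stein inequality gives
$$\operatorname{Var}g(q+Y)\le\sum_l\mathbb E\,|g(q+Y)-g(q+Y-Y_le_l)|^2.$$
Given $Y_l$, the difference is a sum of $|Y_l|$ increments. Each increment has $L^2$ norm at most $c_L^{-1/2}\omega(g)$ with respect to the other coordinates. The variance is therefore at most $CdL^3\omega(g)^2=Cd^{10}\omega(g)^2$.

Next, $|\langle g\rangle(q)-\langle g\rangle(q')|\le\|q-q'\|_1\,\omega(g)$. The bound $J(y/M)/(2M)\le C/(1+y^2)$, valid for $|y|\le M$, gives $\sum_q\pi_z(q)\|q-Mz\|_1\le Cd\ell$. Together these estimates yield
$$\langle g^2\rangle(q)^{1/2}\le|\mathcal Kg(z)|+\big(\|q-Mz\|_1+Cd^5\ell\big)\,\omega(g).$$
Averaging in $q$ against $\pi_z$ proves the first claim. Taking $z=t_q$ proves the second. ∎

### 3.2 Proof of Theorem 1

*Step 1: an estimate in the local norm.* Let $u\in V_n$. Let $f$ be the grid function that is odd in each variable and equals $\Delta u+\nabla\ln\eta\cdot\nabla u$ at the interior nodes. By reflection,
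$$|\Delta u|\le\sum_kG_k|\partial_ku|+|f| \tag{5}$$
at every node $t_q$, $q\in\mathbb Z^d$. This includes the nodes with some $q_k\in M\mathbb Z$, where $\Delta u=0$.

Take $\mu=(C_1G)^2$ in Lemma 3, with $C_1$ a large universal constant. If $C_0\ge C_1$, then (4) gives $h\ell\le\mu^{-1/2}$, and so $\|\partial_ku\|_*\le X/(2G)$. By (5),
$$X\le2\mu\|u\|_*+2\|f\|_*. \tag{6}$$

Let $v=\mathcal Ku\in V_n$. Applying $\mathcal K$ to (5) and using Lemmas 3 and 4, we obtain, at every point of $\Omega$,
$$|\Delta v|\le\sum_kG_k|\partial_kv|+\mathcal E,\qquad\mathcal E:=Cd^5Gh\ell^5X+\|f\|_*. \tag{7}$$

Choose $k$ with $G_k=G_{\min}$, and let
$$\phi(t)=\int_{|t-1/2|}^{1/2}\int_0^ye^{G_ky'}\,dy'\,dy.$$
Then $0\le\phi\le e^{G_k/2}$ and $-\phi''=G_k|\phi'|+1$ on $[0,1]$.

Suppose that $\mathcal E'>\mathcal E$ and that $\pm v-\mathcal E'\phi(z_k)$ has a positive maximum over $\overline\Omega$. The maximum is attained in the interior. At that point, $\partial_lv=0$ for $l\ne k$ and
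$$\pm\Delta v\le\mathcal E'\phi''=-G_k|\partial_kv|-\mathcal E',$$
which contradicts (7). Hence $\|v\|_\infty\le e^{G_{\min}/2}\mathcal E$.

Lemmas 3 and 4 now give $\|u\|_*\le Ce^{G_{\min}/2}\mathcal E$. Substituting in (6), we find
$$X\le CG^2e^{G_{\min}/2}\big(d^5Gh\ell^5X+\|f\|_*\big).$$
For large $C_0$, condition (4) allows us to absorb the first term on the right. Therefore
$$\|\Delta u\|_*\le CG^2e^{G_{\min}/2}\|f\|_*. \tag{8}$$
In particular, $B$ is invertible.

*Step 2: the Euclidean norm.* For $g\in V_n$, let $Tg\in V_n$ interpolate $-\nabla\ln\eta\cdot\nabla\Delta^{-1}g$ at the interior nodes. Then $f=(I-T)\Delta u$. Let $2\le p\le p'\le\infty$ satisfy $1/p-1/p'=1/(2d)$.

For $t\le1$, the convolution kernel of $e^{t\Delta}$ on one period has $\|\cdot\|_{h,1}$ norm at most $\|a_\tau\|_{\rm W}^d\le C^d$. Its maximum is at most $(\sum_{j\in\mathbb Z}e^{-\pi^2j^2t})^d\le C^dt^{-d/2}$. Young's inequality and Lemma 2 give
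$$\|\partial_ke^{t\Delta}g\|_{h,p'}\le C_d\,t^{-1/4}\kappa(t/2)\|g\|_{h,p}.$$
The integral of $t^{-1/4}\kappa(t/2)$ over $(0,1)$ is at most $C(1+\ell M^{-1/2})\le C$. For $t\ge1$, the Cauchy–Schwarz inequality on the sine coefficients gives $\|\partial_ke^{t\Delta}g\|_{h,\infty}\le C_de^{-t}\|g\|_{h,2}$.

Since $-\Delta^{-1}=\int_0^\infty e^{t\Delta}dt$ on $V_n$, it follows that $\|Tg\|_{h,p'}\le C_dG\|g\|_{h,p}$. After $d$ steps we obtain $\|T^dg\|_*\le C_dG^d\|g\|_{h,2}$. By (8) and the identity
$$(I-T)^{-1}=\sum_{i=0}^{d-1}T^i+(I-T)^{-1}T^d,$$
the norm of $(I-T)^{-1}$ with respect to $\|\cdot\|_{h,2}$ is at most $C_dG^{d+2}e^{G_{\min}/2}$. The bound on $\|B^{-1}\|$ follows from (2). ∎

**Remark 1.** For fixed $\eta$, the value of $r$ does not depend on $n$. It deteriorates as $G$ grows, so $\delta$ approaches $1$ and the bound on $m$ may cease to be compressive. We do not claim the condition $r/R>12/13$ used in [4] for orthogonal matching pursuit. Recovery guarantees for $\ell^1$ methods with any $r>0$ are available in [1, 6].

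## 4 Sparse null vectors

By Lemma 1, it suffices to construct examples in one dimension. Throughout this section, $x=\cos(\pi z)$. Primes on polynomials in $x$ denote derivatives with respect to $x$.

### 4.1 Pairing low modes with aliased modes

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. Define a linear map on polynomials by $\mathcal HU_{k-1}=T_k$. Then
$$\mathcal HQ=xQ-\mathcal RQ,\qquad\mathcal RQ(x):=\frac1\pi\int_{-1}^1\frac{Q(x)-Q(y)}{x-y}\sqrt{1-y^2}\,dy. \tag{9}$$
Indeed, the three-term recurrence gives $\mathcal RU_{k-1}=U_{k-2}$, with $U_{-1}=0$, and $T_k=xU_{k-1}-U_{k-2}$.

**Lemma 5.** *Let $\nu$ be odd with $2\nu<n$. Let $P$ and $Q$ be odd polynomials of degree at most $\nu$, not both zero. There is a nonzero $u\in V_n$ with at most $\nu+1$ modes such that, at each node $t_q$ with $q\in[n]$,*
$$u'=P+\sigma\mathcal HQ,\qquad u''=-\pi\sqrt{1-x^2}\,\big[P'+\sigma\big((\mathcal HQ)'-MQ\big)\big], \tag{10}$$
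*where $\sigma=(-1)^q$.*

*Moreover, let $D=P+\mathcal HQ$ and $E=D'-MQ$. If $\sqrt{1-x^2}\,|E|\le\gamma|D|$ on $[-1,1]$, then $\Gamma_{\nu+1}(n,1)\le\pi\gamma$.*

*Proof.* Write $P=\sum p_kT_k$ with $k\le\nu$ odd, and $Q=\sum a_kU_{k-1}$ with $2\le k\le\nu+1$ even. Define $u\in V_n$ by
$$u'(z)=\sum p_k\cos(\pi kz)+\sum a_k\cos(\pi(M-k)z).$$
The frequencies are distinct. At $t_q$ we have
$$\cos(\pi(M-k)t_q)=\sigma\cos(\pi kt_q),\qquad\sin(\pi(M-k)t_q)=-\sigma\sin(\pi kt_q),$$
and (10) follows.

For $\sigma=1$, the value of $u'$ is $D(x)$ and the bracket in (10) is $E(x)$. Since $\mathcal HQ$ is even, the corresponding values for $\sigma=-1$ are $-D(-x)$ and $E(-x)$. Lemma 1(i) completes the proof. ∎

**Example 1.** Let $n\ge3$ and $x_0=(2n)^{-1/2}$. Take $P=2(n-1)x_0x$ and $Q=2x$. Then
$$D=2(x-x_0)\big(x+\sqrt{n/2}\big),\qquad E=-2(n-1)(x-x_0).$$
For $a>1$, the maximum of $\sqrt{1-x^2}/(x+a)$ is $(a^2-1)^{-1/2}$. Hence
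$$\Gamma_2(n,1)\le\frac{\pi(n-1)}{\sqrt{n/2-1}}.$$
A gradient of order $\sqrt n$ thus suffices to make columns $1$ and $n-1$ of $B$ linearly dependent.

More modes allow us to exploit the fact that $\mathcal H$ is nonlocal. A polynomial $Q$ concentrated near $x=\pm1$ contributes to $u'$ near $x=0$, while contributing little to $u''$ there. The following estimates quantify this.

We have $\mathcal Rx^k=\sum_{i<k}\mu_ix^{k-1-i}$, where $\mu_i=\pi^{-1}\int_{-1}^1y^i\sqrt{1-y^2}\,dy$. These moments vanish for odd $i$, have exact order $(i+1)^{-3/2}$ for even $i$, and sum to $1$.

Let $S=\sum c_kx^k$ be odd, of degree at most $\nu$, with $c_k\ge0$. Then $W=\mathcal RS$ is even, with nonnegative coefficients $W_l=\sum_{k>l}c_k\mu_{k-1-l}$. Since $k/(k-l)\le l+1$,
$$W_0\ge c\,\nu^{-3/2}S(1),\qquad W(1)\le S(1),\qquad W_l\le C(l+1)^{3/2}W_0. \tag{11}$$

### 4.2 The main construction

For $g\ge1$ and odd $\nu$, let $S=\sum_{k\le\nu}c_kx^k$ be the Taylor polynomial of $F_g(x)=\sinh(g\arcsin x)$. The equation $(1-x^2)F_g''-xF_g'=g^2F_g$ gives
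$$c_1=g,\qquad c_{k+2}=\frac{k^2+g^2}{(k+1)(k+2)}\,c_k.$$
In particular, $c_k\ge g^k/k!$ for odd $k$.

The truncation satisfies $(1-x^2)S''-xS'-g^2S=-(\nu^2+g^2)c_\nu x^\nu$. Therefore $(1-x^2)S'^2-g^2S^2$ decreases on $[0,1]$ from the value $g^2$, and
$$\sqrt{1-x^2}\,|S'|\le g(1+|S|)\quad\text{on }[-1,1]. \tag{12}$$

**Proposition 3.** *There are universal constants $g_0,\varepsilon_0>0$ with the following property. Let $S$ be as above, $W_0=\mathcal RS(0)$ and $\lambda=M/W_0$. If*
$$g\ge g_0,\qquad\nu\le g^2,\qquad g^3\le M,\qquad\lambda\le\varepsilon_0g,$$
*then $\Gamma_{\nu+1}(n,1)\le\pi g+C(1+\lambda)$.*

*Proof.* We take $\varepsilon_0=e^{-50}/1000$, and we choose $g_0$ large during the proof. The hypotheses give $2\nu<n$ and $W_0\ge g^2$.

Let $V=\mathcal RS/W_0-1$. By (11), $|V|\le C|x|$ and $|V'|\le C$ on the complex disc $|x|\le\frac12$. For real $x$ with $\frac12\le|x|\le1$, (11) gives $|V|\le C\nu^{3/2}$ and $|V'|\le C\nu^{5/2}$, while $|S|\ge c\,g^{\min(\nu,5)}$. Since $\nu\le g^2$, we conclude that
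$$|V|\le C(|x|+|S|/g),\qquad|V'|\le C(1+|S|)\quad\text{on }[-1,1]. \tag{13}$$

Put $x_0=8/g$ and $y=x/x_0$. For $\alpha\in\mathbb R$ and $\beta\in[0,2]$, define
$$P=\alpha y+\varepsilon_0S,\qquad Q=\frac{\beta y}{Mx_0}+\frac S{W_0}.$$
By (9), $\mathcal HQ=-1+Z$, where
$$Z=\frac\beta{Mx_0^2}\Big(x^2-\frac12\Big)+\frac{xS}{W_0}-V.$$
Note that $(Mx_0^2)^{-1}\le1/g$. The polynomials of Lemma 5 are
$$D=\alpha y-1+\varepsilon_0S+Z,\qquad E=\frac{\alpha-\beta y}{x_0}+\varepsilon_0S'-\lambda S+Z'.$$

*The region $|y|\le4$.* On the complex disc $|y|\le6$, we have $|S|\le F_g(48/g)\le e^{50}$ and $|Z|\le C/g$. Consider the functions of $y$
$$e_1=D-(\alpha y-1),\qquad e_2=x_0E-(\alpha-\beta y).$$
By Cauchy's estimate and $x_0\lambda\le8\varepsilon_0$, both are bounded by $9\varepsilon_0e^{50}+C/g\le1/50$ on $|y|\le5$. Their derivatives with respect to $y$ are therefore bounded by $1/50$ on $|y|\le4$.

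These functions do not depend on $\alpha$, and they are continuous in $\beta$. By the intermediate value theorem, some $\beta\in[0,2]$ satisfies $\beta=1-e_1(1)+e_2(1)$. Fix this $\beta$ and set $\alpha=1-e_1(1)$. Then both $D$ and $E$ vanish at $y=1$. Moreover, $|\alpha-1|\le0.02$ and $|\beta-1|\le0.04$. For real $|y|\le4$ it follows that
$$|D|\ge0.96\,|y-1|,\qquad x_0|E|\le1.06\,|y-1|.$$
In particular, $|E|\le g|D|$ in this region.

*The region $|y|\ge4$, with $x\in[-1,1]$.* By (12) and (13),
$$|Z|\le C(|y|+|S|)/g,\qquad\sqrt{1-x^2}\,|Z'|\le C(1+|S|).$$
Since $y$ and $S$ have the same sign,
$$|D|\ge\tfrac12|y|+(\varepsilon_0-C/g)|S|.$$
On the other hand, (12) gives
$$\sqrt{1-x^2}\,|E|\le\tfrac14g|y|+(\varepsilon_0g+C)(1+|S|)+\lambda|S|\le\tfrac12g|y|+(\varepsilon_0g+C+\lambda)|S|.$$
For large $g_0$, the ratio of the coefficients of $|S|$ in the last two displays is at most $g+C(1+\lambda)$.

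Thus $\sqrt{1-x^2}\,|E|\le(g+C(1+\lambda))|D|$ on all of $[-1,1]$, and Lemma 5 applies. ∎

### 4.3 The sharp threshold

**Theorem 2.** *There are universal constants $n_0$ and $C$ such that, for all $n\ge n_0$, all $d\ge1$ and all integers $s\ge21\ln n$,*
$$2\ln n-C\ln(d\ln n)\le\frac{\Gamma_*(n,d)}d\le\frac{\Gamma_{s^d}(n,d)}d\le2\ln n+C\ln\ln n+C\,\frac{\ln^2n}s.$$
*In particular, $\Gamma_*(n,d)=(2+o(1))\,d\ln n$ as $n\to\infty$ with $\ln d=o(\ln n)$.*

*Proof.* Suppose that $\Gamma(\eta)\le d(2\ell-18\ln(d\ell))$. Then $G\le3d\ell$ and $e^{G_{\min}/2}\le n(d\ell)^{-9}$. The right-hand side of (4) is at most $27C_0n/(d\ell)\le n$. By Theorem 1, $B$ is invertible. This proves the lower bound.

By Lemma 1, it suffices to prove the upper bound for $d=1$. Let $\nu$ be the largest odd integer not exceeding $\min(s-1,\ell^2/3)$, and define $g$ by
$$\pi g/2=\ell+4\ln\ell+4\ell^2/\nu.$$
For large $n$ we have $\nu\ge20\ell$ and $2\ell/\pi\le g\le\ell$. Hence $4g\le\nu\le g^2$.

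Put $\tau=4g/\nu\le1$. Then $g\tau\ge4$ and $\cos^\nu\tau\le e^{-\nu\tau^2/2}=e^{-2g\tau}$. Since $F_g$ has nonnegative Taylor coefficients,
$$S(1)\ge S(\cos\tau)\ge F_g(\cos\tau)-F_g(1)\cos^\nu\tau\ge e^{\pi g/2-g\tau}\Big(\frac14-\frac{e^{-4}}2\Big)\ge\frac{n\ell^4}5.$$
By (11), $W_0\ge cn\ell$, so $\lambda\le1$ for large $n$. Proposition 3 gives
$$\Gamma_s(n,1)\le2\ell+8\ln\ell+8\ell^2/\nu+C.$$
It remains to note that $\ell^2/\nu\le C(1+\ell^2/s)$. ∎

### 4.4 Small sparsity

For shorter null vectors, the same construction is optimal up to a constant. The lower bound uses Turán's lemma [12], in the following form. If $f=\sum_{l=1}^Jf_le^{i\pi j_lz}$ with distinct integers $j_l$, and $I$ is an interval of length $|I|\le2$, then
$$\sum_l|f_l|\le(C/|I|)^{J-1}\sup_I|f|. \tag{14}$$

**Theorem 3.** *There are universal constants $n_0$, $c$ and $C$ such that, for $n\ge n_0$ and even $s$ with $2\le s\le\ln n$,*
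$$c\,s\,n^{1/s}\le\Gamma_{s+1}(n,1)\le\Gamma_s(n,1)\le C\,s\,n^{1/s}.$$

*Proof. Upper bound.* The case $s=2$ is Example 1. For $s\ge4$, take $\nu=s-1$ and $g=C_2sn^{1/s}$. By (11) and $S(1)\ge g^\nu/\nu!$,
$$gW_0\ge c\,s^{-3/2}C_2^s\,n\ge M/\varepsilon_0$$
for a large universal constant $C_2$. Since $e\ell\le sn^{1/s}\le4n^{1/4}$, the other hypotheses of Proposition 3 hold for large $n$. Hence $\Gamma_s(n,1)\le Cg$.

*Lower bound.* Let $u$ correspond to a null vector with at most $s+1$ nonzero entries, and put $\gamma=\Gamma(\eta)$. By Theorem 2, $\gamma\ge\ell\ge s$. We may assume that $\gamma\le sn^{1/s}\le2\sqrt n$.

Normalize $p=u'=\sum p_j\cos(\pi jz)$ so that $\sum|p_j|=1$. By reflection,
$$|p'(t_q)|\le\gamma|p(t_q)|\le\gamma\qquad\text{for all }q\in\mathbb Z.$$
The discrete Parseval identity then gives $|p_j|\le\gamma/j$.

Divide $[\pi/3,2\pi/3]$ into $s+2$ equal parts. The interior $(\theta_1,\theta_2)$ of one part contains no number $\pi j/M$ with $p_j\ne0$. Split $p=p_-+p_+$ into the modes below and above this gap. Let $a$ be the sum of $|p_j|$ over the modes of $p_+$. Then
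$$\tilde a:=a+n^{-3}\le Cs\gamma/n\le\tfrac12. \tag{15}$$

For $\chi\in C_c^\infty(-\pi,\pi)$, let $\Phi(y)=(2\pi)^{-1}\int\chi(\theta)e^{i\theta y}d\theta$. Poisson summation gives
$$\sum_{q\in\mathbb Z}\Phi(y-q)e^{i\theta q}=\chi(\theta)e^{i\theta y},\qquad|\theta|\le\pi. \tag{16}$$

*Step 1: $p$ is small on an interval.* Fix a universal even $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-2\pi/3,2\pi/3]$. The function $\tilde p=\sum\chi(\pi j/M)p_j\cos(\pi jz)$ differs from each of $p$ and $p_-$ by at most $a$.

By (16), $\tilde p'(z)=\sum_q\Phi(Mz-q)p'(t_q)$. Put $\zeta=n^{-2/3}$. The terms with $|z-t_q|>\zeta$ contribute at most $\gamma n^{-3}$, because $\Phi$ decays rapidly. Thus, for a universal constant $C_3$,
$$|\tilde p'(z)|\le C_3\gamma\Big(\tilde a+\sup_{|z'-z|\le\zeta}|\tilde p(z')|\Big).$$

The function $p_-$ has mean zero, so it vanishes at some point $z_0$. The bounded function $\Psi(t)=\tilde a+\sup_{|z-z_0|\le t}|\tilde p(z)|$ satisfies
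$$\Psi(t)\le2\tilde a+C_3\gamma\int_0^t\Psi(t'+\zeta)\,dt'.$$
Let $\Lambda=\sup_{t\ge0}\Psi(t)e^{-4C_3\gamma t}$. For large $n$ we have $e^{4C_3\gamma\zeta}\le2$, and so $\Lambda\le2\tilde a+\Lambda/2$. Consequently,
$$|p(z)|,\ |p_-(z)|\le C^s\tilde a\qquad\text{for }|z-z_0|\le2s/\gamma. \tag{17}$$

*Step 2: the low modes.* Let $I=[z_0-s/\gamma,z_0+s/\gamma]$, and let $k$ be the number of modes of $p_-$. By (14) and (17),
$$\tfrac12\le(C\gamma/s)^{2k-1}C^s\tilde a.$$
If $k\le s/2$, then (15) gives $n\le(C\gamma/s)^s$, as required. If $a\le n^{-3}$, then $n^3\le(C\gamma/s)^{2s+1}$, which also suffices.

*Step 3: the high modes.* In the remaining case, $p_+$ has at most $s/2$ modes and $\tilde a\le2a$. Choose a new even $\chi$ that equals $1$ for $|\theta|\le\pi-\theta_2$, vanishes for $|\theta|\ge\pi-\theta_1$, and satisfies $|\chi^{(i)}|\le C_is^i$. Its kernel obeys $|\Phi(y)|\le C\min\{1,(s/|y|)^{13}\}$.

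We have $(-1)^qp'(t_q)=\pi\sum_jjp_j\sin(\pi(M-j)t_q)$. By (16),
$$Y(z):=\pi\sum_{\pi j/M\ge\theta_2}jp_j\sin(\pi(M-j)z)=\sum_q\Phi(Mz-q)(-1)^qp'(t_q).$$
The terms with $|z-t_q|>\zeta$ again contribute at most $\gamma n^{-3}$. The other terms have total weight at most $Cs$. Since $\zeta\le s/\gamma$, (17) gives $|Y|\le C^s\gamma a$ on $I$.

The function $Y$ consists of at most $s$ exponentials, and the moduli of its coefficients sum to at least $na$. By (14),
$$na\le(C\gamma/s)^{s-1}C^s\gamma a.$$
Hence $n\le(C\gamma/s)^s$ in this case too. ∎

### 4.5 Coefficients with controlled higher derivatives

Lemma 1 controls only the first derivatives of $\eta$, as does condition (1). We now show that exponentially fine grids remain necessary when any fixed number of derivatives of $\ln\eta$ is controlled. These examples have a contrast that grows like a power of $n$, so they do not give sharp bounds for $\Gamma$.

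**Theorem 4.** *Let $k\ge1$ be an integer and $\lambda=(4k+14)\ln(n+1)$. For $n\ge n_0(k)$, there is $\varphi\in C^\infty[0,1]$ with*
$$\|\varphi+\lambda\cos^2(\pi\,\cdot)\|_{C^k}\le1/n$$
*that has the following property. In every dimension $d$, the matrix $B$ of the coefficient $\eta=\exp\sum_l\varphi(z_l)$ has a nonzero null vector with at most $(C_k\ln n)^d$ nonzero entries.*

*Proof.* Put $K=k+3$, $\mathcal D=d/dx-2\lambda x$ and $i_0=\lceil6\lambda\rceil$. Let
$$S=\sum_{i=0}^{i_0}c_ix^{2i+1},\qquad c_i=\frac{(2\lambda)^i}{(2i+1)!!}.$$
Then $\lambda^i/((2i+1)\,i!)\le c_i\le\lambda^i/i!$ and $\mathcal DS=1-2\lambda c_{i_0}x^{2i_0+2}$. For large $n$, it follows that $|\mathcal DS|\le1$ on $[-1,1]$ and $S(1)\ge e^{\lambda/2}=M^{2K+1}$.

Let $Q_0=S/S(1)$. For $\tau\in[1,2]$, define
$$P=\tau M^{K+1}Q_0,\qquad Q=\sum_{i=0}^{K+1}M^{-i}(\mathcal D\mathcal H)^iQ_0.$$
These are odd polynomials of degree at most $C_k\ell$. Let $u$ be given by Lemma 5.

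Measure polynomials by the sum of the moduli of their coefficients. In this norm, $Q_0$ has norm $1$ and $\mathcal H$ has norm at most $2$. On the degrees involved, $\mathcal D\mathcal H$ has norm at most $C_k\ell$. Moreover,
$$\mathcal D\mathcal HQ-MQ=M^{-K-1}(\mathcal D\mathcal H)^{K+2}Q_0-MQ_0.$$
Let $\varphi_0=-\lambda\cos^2(\pi z)$. For large $n$, (10) gives at every node
$$|u''+\varphi_0'u'|\le\pi\big(|\mathcal DP|+|\mathcal D\mathcal HQ-MQ|\big)\le CM^{-K}(1+|P|). \tag{18}$$

We next choose $\tau$ so that $u'$ is not too small at any node. Write $P_1=M^{K+1}Q_0$. At a node where $|P_1|\le1/n$, (9) and (11) give
$$|u'|\ge\mathcal RQ_0(0)-C_k\ell/n\ge1/n.$$
At any other node, the condition $|\tau P_1+\sigma\mathcal HQ|<|P_1|/(4n)$ holds only for $\tau$ in an interval of length $1/(2n)$. There are at most $n$ such intervals, so some $\tau\in[1,2]$ avoids all of them. For this $\tau$, we have $|u'|\ge cn^{-2}(1+|P|)$ at every node.

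By (18), the numbers $b_q=-(u''+\varphi_0'u')(t_q)/u'(t_q)$ satisfy $|b_q|\le Cn^{-k-1}$. Set $\varphi=\varphi_0+\varphi_h$, with $\varphi_h$ as in (3). Then $\|\varphi_h\|_{C^k}\le C_kn^{-2}\le1/n$, and $u''+\varphi'u'=0$ at all the nodes. The function $\prod_lu(z_l)$ gives the null vector. ∎

## 5 Conclusions

As $n\to\infty$ with $\ln d=o(\ln n)$, the constant $\pi/2$ in the condition of [4] can be raised to $(2-o(1))\,d\ln n$. It cannot be raised to $(2+\varepsilon)\,d\ln n$. At that level, some solutions with $(C_\varepsilon\ln n)^d$ modes are indistinguishable even on the full grid. In one dimension, we have also found the order of the threshold for every sparsity $s\ge2$.

Some questions remain open. We have not determined the coefficient of the $\ln\ln n$ term, or the threshold when $d$ grows like a power of $n$. For $d\ge2$, we do not know the exponent of $n$ in $\Gamma_s(n,d)$ at fixed $s$. Finally, our examples rely on aliasing on the uniform grid, and they do not apply to collocation points drawn from a continuous distribution.
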